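# Learning a Loopy Power Grid from Non-Gaussian Ambient Dynamics at Two Buses

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Existing guarantees for learning a loopy power grid from ambient dynamics need meters at all or most buses. This paper shows that two meters can be enough. We consider linearized swing dynamics in which every bus has its own independent, stationary, non-Gaussian disturbance, with finite moments and an unknown spectral density. For every 2-connected grid, every pair of metered buses, and almost all susceptances and dampings, one algorithm recovers the grid from the probability law of the two recordings. It returns the number of buses, the exact topology and, up to a common scale, all line and bus parameters. The buses may carry unknown rational controllers, no two sharing a pole. Meter noise and spatially correlated Gaussian disturbances are allowed. In a general connected grid, the algorithm recovers the part lying on paths between meters. One meter is never enough. The results concern identifiability and consistency, and no sample complexity bound is claimed.

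## 1. INTRODUCTION

A power grid is disturbed continuously by small changes in load and generation. The resulting fluctuations travel along the lines and are recorded by phasor measurement units. They carry information about which lines are in service, and collecting them requires no intervention in the system.

This information is most useful where meters are scarce, as in a distribution network or a neighboring operator's area. In such a region even the number of buses may be unknown. The spectra of the disturbances are also unknown, so a resonance in a recording may come from the network or from a load. This article asks how many buses must be metered to learn a loopy grid under these conditions.

### 1.1 Prior Work

Talukdar, Deka, Lundstrom, Chertkov and Salapaka [1] learn a loopy grid from the phase angles at all buses. Multivariate Wiener filtering gives the true lines together with links between two-hop neighbors [2], and a phase test removes the latter outside pathological parameter cases. Extensions to other networks and finite-sample guarantees appear in [3, 4], again with all nodes measured. Hidden nodes are treated in [5] for trees, provided they are at least four hops apart and three hops from every leaf. Sparse plus low-rank decomposition handles some loopy networks with few hidden nodes [6]. These methods use second-order statistics.

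Measured grid frequency is not Gaussian [7]. In a static mixture of independent non-Gaussian sources, the mixing directions are identifiable even when sources outnumber sensors [8, Ch. 10]. Geiger et al. [9] use this fact to identify part of an autoregressive network with white inputs and at most as many hidden as observed nodes. For static non-Gaussian models with cycles and latent variables, Dai et al. [10] characterize the graphs that cannot be distinguished.

Other inverse results start from richer data. Blåsten et al. [11] recover a graph from boundary spectral data, under a condition that requires distances to the observed vertices to distinguish all hidden vertices. In structural dynamics, reciprocity identifies a model when each coordinate has a sensor or a known input and one has both [12]. It is also known that ratios of sensor responses under different loadings agree at the poles of a structure [13]. We use these two ideas below.

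### 1.2 Contribution

Assume that every bus has an independent non-Gaussian disturbance, as specified in Section 2.2. Call the set of buses on paths between meters the **core**.

1. With two or more meters and generic parameters, we recover the core, its lines and susceptances, and the equivalent dynamics at each core bus, up to a common scale (Theorems 2.1 and 4.1). In a 2-connected grid, any two meters recover the whole grid.
2. Without further prior knowledge, the meters determine nothing more. A single meter cannot tell any two grids apart (Theorem 3.2).
3. If the buses follow the swing model of [1] and the grid is known to be radial outside the core, the radial parts are generically recovered too (Theorem 5.1). Two meters then suffice for any tree and for the IEEE 39 bus graph.

The method has two stages. The first adapts the argument of [8] to processes and finds, for each bus, the *ratio* of its transfer functions to the meters. The transfer functions themselves are masked by the unknown spectra. The second stage is the main contribution: it shows that this unlabeled list of ratios determines the network. To the best of our knowledge, no earlier result learns arbitrarily large 2-connected grids from a bounded number of passive meters with unknown disturbance spectra.

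Section 2 gives the model, and Sections 3 and 4 develop the two stages. Section 5 presents examples and further results, and Section 6 concludes. The remaining proofs are in the Appendix.

## 2. MATHEMATICAL FORMULATION

### 2.1 Swing Equation Model of the Grid

The grid is a finite connected graph $\mathcal G=(\mathcal V,\mathcal E)$ with susceptances $b_{jk}>0$ and weighted Laplacian $L$. As in [1], time is discrete and the derivative is replaced by $s=(z-1)/t_s$, where $z$ is the forward shift and $t_s$ the sampling period. The phase angles obey

$$Y_k(s)\theta_k+\sum_{j:(j,k)\in\mathcal E}b_{jk}(\theta_k-\theta_j)=p_k,\qquad Y_k(s)=M_ks^2+D_ks+sC_k(s).\tag{1}$$

Here $M_k\ge0$ is the inertia and $D_k>0$ the damping. The controller $C_k$ is a real, strictly proper rational function with $0\le C_k(0)<\infty$. A grid is **classical** if $M_k>0$ and $C_k=0$ for all $k$. This is the model of [1].

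Let $A(s)=L+\operatorname{diag}(Y_k)$ and $H=A^{-1}$. Both matrices are symmetric. The matrix-tree theorem gives $\operatorname{adj}L=\tau\mathbf 1\mathbf 1^T$ with $\tau>0$. Hence $\det A=\tau\kappa s+O(s^2)$, where $\kappa=\sum_kY_k'(0)>0$, and

$$H(s)=\frac{\mathbf 1\mathbf 1^T}{\kappa s}+O(1)\qquad(s\to0).\tag{2}$$

Because of this pole, we work with the frequency deviations $\omega=s\theta=sHp$. The grid is **well posed** if $sH$ has no pole on $|z|=1$.

Meters are placed at a set $\mathcal O$ of $m$ buses, with $m\ge2$ unless stated otherwise. Multiplying all $b_{jk}$, $Y_k$ and $p_k$ by one positive constant does not change $\omega$. We therefore call two grids *the same* if they differ only by this scale and by the labels of unmetered buses.

### 2.2 Stochastic Ambient Disturbance

**Disturbance Model:** The injections and the recordings are

$$p=\xi+\gamma^{(1)},\qquad y=\omega_{\mathcal O}+\eta+\gamma^{(2)}.$$

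All these processes are strictly stationary, with zero mean and finite moments of every order. They are **admissible** if:

- the scalar processes $\xi_k$ ($k\in\mathcal V$), the scalar processes $\eta_o$ ($o\in\mathcal O$), and the vector process $(\gamma^{(1)},\gamma^{(2)})$ are mutually independent;
- each $\xi_k$ has a spectral density and is not a Gaussian process;
- $(\gamma^{(1)},\gamma^{(2)})$ is Gaussian, with arbitrary correlations in space and time.

None of these laws is known, and $\xi_k$ need not be a filtered i.i.d. sequence. The terms $\eta,\gamma^{(1)},\gamma^{(2)}$ may vanish. Non-Gaussianity cannot simply be dropped from this model, since the effect of Gaussian $\xi_k$ could be absorbed into $\gamma^{(2)}$.

### 2.3 The Core and Regular Grids

The **core** $K$ consists of the buses that lie on a simple path between two distinct meters. If a new vertex is joined to all meters, then $K$ and this vertex form a block (a maximal 2-connected subgraph) of the enlarged graph. Each component of $\mathcal G-K$ therefore has exactly one neighbor in $K$. The union of the components attached to $k$ is the **spur** of $k$.

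Let $S$ be this spur and $\beta=(b_{kj})_{j\in S}$. Taking the Schur complement that eliminates $S$ replaces $Y_k$ by

$$Y_k+\beta^T\mathbf 1-\beta^TA_{SS}^{-1}\beta=Y_k+\beta^TA_{SS}^{-1}(Y_j)_{j\in S}.\tag{3}$$

The added term is proper. Since $A_{SS}(0)^{-1}\beta=\mathbf 1$, it vanishes at $0$ with derivative $\sum_{j\in S}Y_j'(0)\ge0$. It can thus be included in $sC_k$. Eliminating all spurs gives the **reduced grid**. This is a grid of the form (1) on $K$, its transfer matrix is $H_{KK}$, and it equals its own core.

For the reduced grid, write $A_{kk}=a_k/d_k$ in lowest terms with $d_k(0)=1$, and set

$$N=|K|,\qquad \nu_k=\deg a_k,\qquad \rho_k=\nu_k-\deg d_k\in\{1,2\},$$

$$R=A\operatorname{diag}(d_k),\qquad \chi=\det R,\qquad U_k=\chi H_{\mathcal O,k}/d_k.$$

The matrix $R$ is polynomial, and $R\operatorname{diag}(s^{-\nu_k})$ tends to an invertible diagonal matrix as $s\to\infty$. The entries $U_{k,o}=(\operatorname{adj}R)_{ko}$ are polynomials, and $U_k(0)=\tau\mathbf 1$.

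DEFINITION 1. *A grid is **regular** if, in its reduced grid, the $d_o$ with $o\in\mathcal O$ are pairwise coprime and, for each $k$, the entries of $U_k$ have no common complex root.*

THEOREM 2.1. *Fix a connected graph, at least two meters, the inertias, and controllers no two of which share a pole. Then the grid is regular for Lebesgue almost all positive susceptances and dampings.*

The proof is in Appendix A. Classical grids satisfy the condition on controllers automatically.

## 3. CUMULANT BASED RECONSTRUCTION OF SIGNATURES

Two nonzero vectors of rational functions are *parallel* if one is a rational multiple of the other. A real polynomial vector is *normalized* if its entries have no common root and all equal $1$ at $s=0$.

DEFINITION 2. *The **signature** $\sigma_k$ of bus $k$ is the normalized vector parallel to $H_{\mathcal O,k}$. The set of distinct signatures is $\Sigma$.*

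By (2), signatures exist, and they are unique. If $j$ lies in the spur $S$ of $k$, then $H_{\mathcal O,j}=(A_{SS}^{-1}\beta)_jH_{\mathcal O,k}$, so $\sigma_j=\sigma_k$. Thus $\Sigma$ depends only on the reduced grid. In a regular grid, $U_k=\tau\sigma_k$.

Write $sH_{\mathcal O,k}=c_k\sigma_k$. In a well-posed grid, the nonzero rational function $c_k$ has no pole on $|z|=1$, because $\sigma_k$ vanishes nowhere. Its impulse response is therefore summable, and

$$y=\sum_{\sigma\in\Sigma}\sigma(s)\zeta_\sigma+\sum_{o\in\mathcal O}e_o\eta_o+\gamma,\qquad \zeta_\sigma=\sum_{k:\sigma_k=\sigma}c_k\xi_k.\tag{4}$$

Here $e_o$ is a coordinate vector, $\gamma$ is Gaussian, and the summands of $y$ are independent.

A *filter* is a real Laurent polynomial vector $f(z)=\sum_nf_nz^n$. It defines the random variable $f[y]=\sum_nf_n^Ty(n)$. It *blocks* a vector $u$ if $f^Tu=0$. A finite set $\mathcal S$ of nonzero polynomial vectors **covers** $y$ if

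$$\operatorname{cum}(f_1[y],\dots,f_r[y])=0\tag{5}$$

whenever $r\ge3$ and every member of $\mathcal S\cup\{e_o:o\in\mathcal O\}$ is blocked by some $f_i$. This property depends only on the law of $y$.

THEOREM 3.1. *In a well-posed grid with admissible disturbances, $\mathcal S$ covers $y$ if and only if every signature is parallel to a member of $\mathcal S$. Hence $\Sigma$ is the unique smallest covering set of normalized vectors.*

We use two classical results [14]. By Marcinkiewicz's theorem, a random variable with all moments and only finitely many nonzero cumulants is Gaussian. By Cramér's theorem, independent random variables with a Gaussian sum are Gaussian. Constants count as Gaussian.

**Proof.** Joint cumulants add over the independent summands of (4), and the Gaussian summand contributes nothing for $r\ge3$. If every signature is parallel to a member of $\mathcal S$, every other summand is blocked by some $f_i$. So (5) holds.

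Conversely, suppose that $\mathcal S$ covers $y$ and that $\sigma\in\Sigma$ is parallel to none of its members. Put $\mathcal T=\mathcal S\cup\{e_o\}\cup(\Sigma\setminus\{\sigma\})$. No $u\in\mathcal T$ is parallel to $\sigma$. For each $u$ we can therefore choose $o,o'$ so that

$$f_u=u_oe_{o'}-u_{o'}e_o\tag{6}$$

has $\pi_u=f_u^T\sigma\ne0$. This filter blocks $u$.

Let $\pi=\prod_u\pi_u$, and let $q$ be any real Laurent polynomial. In (5), use the filters $q(\pi/\pi_u)f_u$, each at least once. Only the summand $\sigma\zeta_\sigma$ contributes, and its contribution is the $r$-th cumulant of $(q\pi\zeta_\sigma)(0)$. This cumulant thus vanishes for all large $r$, so the variable is Gaussian. Choose $k$ with $\sigma_k=\sigma$. By Cramér's theorem, $(q\pi c_k\xi_k)(0)$ is Gaussian for every $q$. Hence $\pi c_k\xi_k$ is a Gaussian process.

Let $\Phi$ be the spectral density of $\xi_k$. The function $\pi c_k$ has finitely many zeros on the unit circle, so $1/(\pi c_k)$ belongs to $L^2(|\pi c_k|^2\Phi)$. Laurent polynomials are dense in this space. Each $\xi_k(n)$ therefore lies in the closed linear span of the Gaussian process $\pi c_k\xi_k$. Then $\xi_k$ is Gaussian, a contradiction. ∎

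The next result shows that the signatures are all the information available.

THEOREM 3.2. *Let $m\ge1$. If two well-posed grids have the same set of signatures, they produce the same law of $y$ for some admissible disturbances. This applies to any two such grids with the same reduced grid, and to any two such grids when $m=1$.*

**Proof.** Fix $\sigma\in\Sigma$. Let $J$ and $\tilde J$ be the sets of buses with this signature in the two grids, with factors $c_j$ and $\tilde c_k$. Let $\pi$ be the product of the numerators of these factors. Take independent i.i.d. sequences $\varepsilon_{jk}$, uniform on $[-1,1]$, for $(j,k)\in J\times\tilde J$. Set

$$\xi_j=\frac{\pi}{c_j}\sum_k\varepsilon_{jk},\qquad \tilde\xi_k=\frac{\pi}{\tilde c_k}\sum_j\varepsilon_{jk}.$$

These are bounded, nonzero finite moving averages, so they are non-Gaussian and have spectral densities. They are independent within each grid, and both grids have $\zeta_\sigma=\pi\sum_{j,k}\varepsilon_{jk}$. Repeat the construction independently for each $\sigma$ and set all other noises to zero. When $m=1$, every grid has $\Sigma=\{1\}$. ∎

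## 4. COMPLETION AND PRUNING STEP

We now come to the main result.

THEOREM 4.1. *The reduced grid of a regular grid can be computed from $\Sigma$ alone. Consequently, for every well-posed regular grid with admissible disturbances, Algorithm 1 recovers the reduced grid from the law of $y$. It needs no knowledge of the number of buses, the orders of their dynamics, or the disturbance laws.*

With Theorem 3.2, this gives an exact criterion: two well-posed regular grids can produce the same law if and only if their reduced grids are the same. In a 2-connected graph, every vertex lies on a path between any two given vertices, so Theorem 2.1 also gives the following.

COROLLARY 4.2. *Fix a 2-connected graph, any two metered buses, the inertias, and controllers no two of which share a pole. For almost all susceptances and dampings, if the grid is well posed, Algorithm 1 recovers the entire grid under every admissible disturbance.*

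The proof first completes the data by computing a response between every pair of buses. It then prunes the pairs whose response decays too fast to come from a line. Throughout this section, the grid is reduced and regular.

### 4.1 Modes and Metered Buses

LEMMA 4.3.

*(a) At each root $\mu$ of $\chi$, we have $\operatorname{adj}R(\mu)=wv^T$, where $v^T$ spans the left null space of $R(\mu)$, every $w_k$ is nonzero, and $v_{\mathcal O}\ne0$.*

*(b) Up to a constant, $\chi$ is the greatest common divisor of the minors $\sigma_{j,o}\sigma_{k,o'}-\sigma_{j,o'}\sigma_{k,o}$.*

*(c) If polynomials $u_k$ with $\deg u_k<\nu_k$ satisfy $\sum_ku_k\sigma_k\equiv0\pmod\chi$, then all $u_k$ vanish. In particular, distinct buses have distinct signatures, and $N=|\Sigma|$.*

**Proof.** (a) Regularity gives $\operatorname{adj}R(\mu)\ne0$. So $R(\mu)$ has rank $N-1$ and its adjugate has the stated form. The rest follows from $w_kv_{\mathcal O}=U_k(\mu)\ne0$.

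(b) For $j\ne k$ and $o\ne o'$, Jacobi's identity for minors of the adjugate gives

$$U_{j,o}U_{k,o'}-U_{j,o'}U_{k,o}=\pm\chi\det R[K\setminus\{o,o'\},K\setminus\{j,k\}],\tag{7}$$

where an empty determinant is $1$. Fix $\mu\in\mathbb C$. If $\chi(\mu)=0$, choose $o$ with $v_o\ne0$, and otherwise choose any $o$. The rows of $R(\mu)$ outside $\{o,o'\}$ are then independent, so some determinant on the right of (7) is nonzero at $\mu$. These determinants thus have no common root.

(c) Let $u=(u_k)$ be a row and put $f=uR^{-1}$. The degree bounds give $f(s)\to0$ as $s\to\infty$. The entries $f_o=\sum_ku_kU_{k,o}/\chi$ are polynomials, so $f_{\mathcal O}=0$. If $f$ had a pole $\mu$, its leading Laurent coefficient would be a left null vector of $R(\mu)$ vanishing on $\mathcal O$, contrary to (a). So $f$ is polynomial, and hence $f=0$ and $u=0$. For the last claim, take $u=e_j^T-e_k^T$. ∎

The signatures arrive without labels. Their behavior near $s=0$ shows which ones belong to the metered buses.

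LEMMA 4.4. *A meter $o$ is the only bus $k\in K$ that maximizes $\sigma_{k,o}'(0)-\sigma_{k,o'}'(0)$ for every meter $o'\ne o$. This holds without regularity.*

**Proof.** By (2), the limit $h=\lim_{s\to0}H(s)(e_o-e_{o'})$ exists, and $Lh=e_o-e_{o'}$. Also,

$$\frac{\sigma_{k,o}}{\sigma_{k,o'}}=1+\frac{H_{ko}-H_{ko'}}{H_{ko'}}=1+\kappa h_ks+O(s^2).$$

The quantity in the lemma is therefore $\kappa h_k$.

Suppose $i\ne o$ maximizes $h$. Then $(Lh)_i\ge0$, which forces $i\ne o'$ and $(Lh)_i=0$. So all neighbors of $i$ maximize $h$. It follows that every path from a maximizer to $o'$ passes through $o$, and that $o$ is a maximizer. Finally, any core bus $k\ne o$ has a path avoiding $o$ to some meter $o'\ne o$. For that $o'$, it is not a maximizer. ∎

Symmetry of $H$ gives

$$d_o/d_{o'}=\sigma_{o',o}/\sigma_{o,o'}.\tag{8}$$

Since $d_o$ and $d_{o'}$ are coprime and equal $1$ at $0$, this determines every $d_o$ with $o\in\mathcal O$.

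### 4.2 Responses Between Unmetered Buses

For $j\ne k$, define

$$Q_{jk}=\frac{\chi H_{jk}}{d_jd_k}=(\operatorname{adj}A)_{jk}\prod_{i\ne j,k}d_i,\qquad \delta(j,k)=\deg\chi-\deg Q_{jk}.$$

The cofactor contains neither $A_{jj}$ nor $A_{kk}$ and is affine in each other diagonal entry. So $Q_{jk}$ is a polynomial.

Let $\ell(j,k)$ be the least value of $\sum_i\rho_i$ over the interior buses of a path from $j$ to $k$. Thus $\ell(j,k)=0$ exactly when $(j,k)$ is a line.

LEMMA 4.5. *For $j\ne k$ and $o\in\mathcal O$,*

$$\delta(j,k)=\nu_j+\nu_k+\ell(j,k),\qquad \nu_o=\deg\chi-\deg U_{o,o}.\tag{9}$$

*For $\alpha\in\mathbb R^m$, let $T=\chi\,\alpha^TH_{\mathcal{OO}}\alpha=\sum_o\alpha_od_o\,\alpha^TU_o$. Then*

$$TQ_{jk}\equiv(\alpha^TU_j)(\alpha^TU_k)\pmod\chi.\tag{10}$$

*Both (9) and (10) hold without regularity. In a regular grid, $T$ is coprime to $\chi$ for almost all $\alpha$.*

**Proof.** For large $|s|$, expand $A^{-1}$ in the Neumann series about the diagonal of $A$. Then $H_{jk}$ is a sum over walks from $j$ to $k$. A walk contributes the product of its susceptances divided by the product of the $A_{ii}$ along it. Each $A_{ii}$ is asymptotic to a positive multiple of $s^{\rho_i}$, so leading terms cannot cancel. Hence $H_{jk}$ has relative degree $\rho_j+\rho_k+\ell(j,k)$, and $H_{oo}$ has relative degree $\rho_o$. This gives (9).

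Next,

$$\chi H_{o'o}Q_{jk}-U_{j,o}U_{k,o'}=\frac{\chi^2}{d_jd_k}\,(H_{jk}H_{o'o}-H_{jo}H_{o'k}).$$

This vanishes if $j=o'$ or $k=o$. Otherwise, Jacobi's identity turns it into

$$\pm\chi\,\det A[K\setminus\{k,o\},K\setminus\{j,o'\}]\prod_{i\ne j,k}d_i.$$

The submatrix contains neither $A_{jj}$ nor $A_{kk}$, so this is a polynomial multiple of $\chi$. Summing with weights $\alpha_o\alpha_{o'}$ proves (10).

Finally, $\chi H=\operatorname{diag}(d_k)\operatorname{adj}R$. At a root $\mu$ of $\chi$, the symmetric matrix $\chi H_{\mathcal{OO}}$ therefore has entries $d_o(\mu)w_ov_{o'}$. It is nonzero by Lemma 4.3(a) and coprimality of the $d_o$. Its quadratic form is thus nonzero at almost every real $\alpha$. ∎

Since $\deg Q_{jk}<\deg\chi$, inverting $T$ modulo $\chi$ in (10) determines $Q_{jk}$. Using $\sigma_k$ in place of $U_k$ changes only a constant factor. So $\delta(j,k)$ is known for every pair, including pairs of unmetered buses.

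### 4.3 Pruning

By (9), the lines are the pairs with $\delta(j,k)=\nu_j+\nu_k$. However, $\nu_k$ is so far known only at the meters. A large value of $\delta$ could indicate either a long path or a bus with high-order dynamics. To separate these cases, define for each unmetered bus $k$

$$g_k=\min\{\delta(i,k)+\delta(k,j)-\delta(i,j):\ i,j\in K\setminus\{k\},\ i\ne j\}.$$

LEMMA 4.6. *If $g_k$ is odd, then $\nu_k=(g_k+1)/2$. Let $W\subsetneq K$ contain the meters and all buses with odd $g_k$. For $k\notin W$, put*

$$t_k=\min_{j\in W}\,(\delta(j,k)-\nu_j).$$

*Then $t_k\le g_k/2+1$ if and only if $k$ has a neighbor in $W$, and in that case $\nu_k=t_k$.*

**Proof.** By (9),

$$g_k=2\nu_k+\min_{i,j}\,[\ell(i,k)+\ell(k,j)-\ell(i,j)].$$

Concatenating paths shows that the bracket is at least $-\rho_k$. Equality holds when $k$ is interior to a minimizing path from $i$ to $j$. An unmetered core bus has two neighbors, and for that pair the bracket is at most $0$. Hence

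$$2\nu_k-\rho_k\le g_k\le2\nu_k.$$

Since $\rho_k\le2$, the claim for odd $g_k$ follows. For even $g_k$, we get $g_k/2\le\nu_k\le g_k/2+1$.

Now $t_k=\nu_k+\min_{j\in W}\ell(j,k)$. If $k$ has a neighbor in $W$, then $t_k=\nu_k\le g_k/2+1$. Otherwise, take a path attaining this minimum and let $i$ be the neighbor of $k$ on it. The bus $i$ is interior to the path, so $g_i=2\nu_i-\rho_i$. It lies outside $W$, so $g_i$ is even. Thus $\rho_i=2$, and $t_k\ge\nu_k+2\ge g_k/2+2$. ∎

**Proof of Theorem 4.1.** Lemmas 4.3–4.5 give the buses, the meters, $\chi$, all $\delta(j,k)$ and the orders at the meters. Since the grid is connected, repeated use of Lemma 4.6 gives every $\nu_k$. Equation (9) then gives the lines.

For the parameters, fix $k$ and consider the linear system

$$\sum_ju_j\sigma_j\equiv0\pmod\chi,\qquad u_k\text{ monic of degree }\nu_k,\qquad \deg u_j<\nu_j\ \ (j\ne k).\tag{11}$$

Since $R\operatorname{adj}R=\chi I$, a constant multiple of row $k$ of $R$ is a solution. By Lemma 4.3(c), it is the only one. (This is the usual uniqueness argument for the Popov form of a polynomial matrix [15].)

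Thus $R$ is known up to one constant per row. The matrix $R(0)=L$ is symmetric and its graph is connected, so these constants are determined up to a common factor. Its sign is fixed by $b_{jk}>0$. For any neighbor $k$ of $j$, we have $d_j=R_{kj}/R_{kj}(0)$. This gives $A=R\operatorname{diag}(1/d_j)$, whose row sums are the $Y_k$. The statement about the law of $y$ follows from Theorem 3.1. ∎

### 4.4 Learning Algorithm

Step 1 uses the exact law of the recordings. The later steps use only polynomial arithmetic, comparisons and linear equations.

**Algorithm 1** Grid Learning from Two or More Meters

**Input:** the law of $y$
**Output:** the reduced grid

1. Find the smallest covering set $\Sigma$ of normalized vectors. Create one bus per member.
2. Compute $\chi$ as the gcd of the $2\times2$ minors of the signatures.
3. Identify the metered buses by Lemma 4.4. Find their $d_o$ and $\nu_o$ from (8) and (9).
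4. Choose $\alpha$ with $T$ coprime to $\chi$. Compute all $Q_{jk}$ and $\delta(j,k)$ from (10).
5. Set $\nu_k=(g_k+1)/2$ wherever $g_k$ is odd. Let $W$ consist of these buses and the meters.
6. While $W\ne K$, choose $k\notin W$ with $t_k\le g_k/2+1$, set $\nu_k=t_k$, and add $k$ to $W$.
7. From the complete graph, prune each pair with $\delta(j,k)>\nu_j+\nu_k$.
8. Solve (11), scale the rows so that $R(0)$ is a Laplacian, and read off $b_{jk}$ and $Y_k$.

## 5. RESULTS

**A ring with two hidden buses.** Consider the ring $1,2,3,4$ with unit susceptances, $Y_1=Y_2=2s$ and $Y_3=Y_4=4s$. Meter buses 1 and 2. Then

$$U_1=\big(32s^3+64s^2+34s+4,\ 4(2s+1)^2\big),\qquad U_3=\big(6s+4,\ 4(s+1)(2s+1)\big).$$

Exchanging the two entries gives $U_2$ and $U_4$, and $\sigma_k=U_k/4$. Up to a constant, Step 2 gives $\chi=4s(4s+3)(4s^2+9s+4)$. The values of $\sigma'_{k,1}(0)-\sigma'_{k,2}(0)$ are $\frac92,-\frac92,-\frac32,\frac32$, and the two extremes identify the meters.

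With $\alpha=(1,0)$, the identity

$$U_{1,1}\cdot4(s+1)^2-U_{3,1}U_{4,1}=2(s+1)\chi$$

gives $Q_{34}=4(s+1)^2$. One finds $\delta(1,3)=\delta(2,4)=3$ and $\delta=2$ for the other pairs. Here $\nu_1=\nu_2=1$ and $g_3=g_4=1$, so all orders equal $1$. Pruning leaves exactly the ring, including the line between the hidden buses.

**Radial spurs.** The reduced grid retains only the equivalent dynamics of each spur. For classical trees, this is generically enough.

THEOREM 5.1. *Consider a well-posed grid with admissible disturbances that is known to be classical and to have all its cycles in the core. For each such graph and meter set, and almost all $(b,M,D)$, Algorithm 1 followed by the procedure in Appendix B recovers the entire grid from the law of $y$.*

This covers every tree with any two meters. It also covers the IEEE 39 bus graph [16], on which [1] uses measurements at all 39 buses. That graph has three blocks containing cycles:

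- the main mesh on $\{1,\dots,18,25,26,27,39\}$;
- the ring on $\{16,21,22,23,24\}$;
- the triangle on $\{26,28,29\}$.

With meters at buses **22 and 29**, the core consists of these 28 buses, and the other 11 lie on radial spurs. For almost all classical parameters on this graph, the two meters therefore recover all 39 buses and 46 lines. We have not checked whether the tabulated benchmark parameters are generic in this sense.

**Irregular alternatives.** Theorem 4.1 distinguishes a regular grid from every other regular grid, of any size. In the classical model, irregular alternatives can also be excluded unless they have more buses.

THEOREM 5.2. *Let a regular classical grid with $N$ buses equal its core. Any classical grid with at most $N$ buses and the same set of signatures is the same grid.*

**A single recording.** Let $\Theta$ be a finite disjoint union of compact families of regular reduced grids, each grid having $N$ buses and $\sum b_{jk}=1$. Within each family, the graph and the degrees of $a_k,d_k$ are fixed, and the susceptances and coefficients vary.

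THEOREM 5.3. *Suppose that the grid is well posed, the disturbances are admissible, $y$ is ergodic, and the reduced grid belongs to a known set $\Theta$ as above. Then an estimator based on one growing record of $y$ converges almost surely to the reduced grid, up to relabeling. Almost surely, its topology is exact for all sufficiently long records.*

These two theorems are proved in Appendices C and D.

## 6. CONCLUSIONS

With an independent non-Gaussian disturbance at every bus, the ambient dynamics at any two buses determine a generic 2-connected grid. The disturbance spectra, the bus dynamics and the size of the grid can all be unknown. In a general regular grid, the meters determine exactly the reduced grid.

The analysis uses the linear, lossless, discrete-time model (1). Step 1 involves cumulants of high order, and we give no efficient implementation of it and no bound on the record length, which may be very large. The trade-off between the number of meters and the amount of data remains open.

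# APPENDIX

## A. ALMOST ALL GRIDS ARE REGULAR

We prove Theorem 2.1. For any bus, write $A_{jj}=a_j/d_j$, where $d_j$ is the denominator of $C_j$ in lowest terms. For fixed $\mu\ne0$, the value $a_j(\mu)$ is a nonzero polynomial in $D_j$, whatever the susceptances. Indeed, the coefficient of $D_j$ is $\mu d_j(\mu)$, and if $d_j(\mu)=0$ then $a_j(\mu)$ is a nonzero constant.

**Step 1: eliminating spurs.** By (3), the poles added by a spur $S$ are nonzero roots of $\chi_S=\det(A_{SS}\operatorname{diag}(d_j))$. For fixed $\mu\ne0$, the value $\chi_S(\mu)$ is a nonzero polynomial in the parameters of the spur, since at $b=0$ it equals $\prod_{j\in S}a_j(\mu)$. So for almost all these parameters, the added poles avoid any given finite set.

Different spurs have disjoint parameters. By Fubini's theorem, the denominators of the reduced grid are pairwise coprime for almost all spur parameters. Fix such parameters. It remains to treat a reduced grid with fixed, pairwise coprime $d_j$.

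**Step 2: coprimality of cofactors.** Fix $k$, and regard the diagonal entries $x_j=A_{jj}$ and the susceptances as independent variables. The permutation expansion of a cofactor gives

$$F_o:=(\operatorname{adj}A)_{ko}=\sum_{P:k\to o}b(P)\det A[K\setminus P].\tag{12}$$

The sum is over simple paths, $b(P)$ is the product of the susceptances on $P$, and $A[\cdot]$ denotes a principal submatrix. Suppose $f$ divides all $F_o$. The $F_o$ are homogeneous, so $f$ is homogeneous. We show that it is constant.

Since $k$ is in the core, there are paths $P,P'$ from $k$ to distinct meters $o,o'$ that share only $k$. One of them may be trivial. Set all susceptances off these paths to zero, and let $x_*=\prod_{j\notin P\cup P'}x_j$. Then $F_o$ and $F_{o'}$ become

$$b(P)\det A[P'\setminus k]\;x_*\qquad\text{and}\qquad b(P')\det A[P\setminus k]\;x_*.$$

The two determinants involve disjoint variables, and neither is divisible by a susceptance. The gcd of the two expressions is thus $x_*$. Consequently $f|_{b=0}$ is a nonzero monomial in the $x_j$.

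For any bus $j$, there is a simple path $P''$ from $k$ through $j$ to a meter. To construct it, take a meter-to-meter path containing $j$, reach it from $k$ by a shortest path, and follow it through $j$ to its end. Setting the susceptances off $P''$ to zero turns the corresponding cofactor into $b(P'')\prod_{i\notin P''}x_i$, which does not involve $x_j$. Hence $f|_{b=0}$ does not involve $x_j$.

So $f$ has a nonzero constant term. Being homogeneous, it is constant.

**Step 3: coprimality in $s$.** The substitution $x_j=Y_j(s)+\sum_ib_{ij}$ is an invertible affine change of variables between $(x,b)$ and $(D,b)$ over the field $\mathbb R(s)$. By Step 2, any common factor of the polynomials

$$U_{k,o}=F_o\prod_{j\ne k}d_j\in\mathbb R[s,b,D]$$

therefore depends only on $s$. If such a factor had a root $\mu$, then $U_k(\mu)$ would vanish for all $(b,D)$.

This is impossible for $\mu=0$, since $U_k(0)=\tau\mathbf 1$. For $\mu\ne0$, at most one $d_j$ vanishes at $\mu$. So one of $P,P'$, say $P$, has $d_j(\mu)\ne0$ for all its buses $j\ne k$. Setting the susceptances off $P$ to zero gives

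$$U_{k,o}(\mu)=b(P)\prod_{j\in P\setminus k}d_j(\mu)\prod_{j\notin P}a_j(\mu),$$

which is a nonzero polynomial. Thus the $U_{k,o}$ have no common factor.

By Gauss's lemma, they have none in $\mathbb R(b,D)[s]$ either. Clearing denominators in Bézout's identity gives

$$\sum_oq_o(s,b,D)\,U_{k,o}=r_k(b,D),$$

with polynomials $q_o$ and a nonzero polynomial $r_k$. The grid is regular wherever $\prod_kr_k\ne0$. ∎

## B. RECOVERY OF RADIAL SPURS

We prove Theorem 5.1. By Theorems 2.1 and 4.1, we may assume that the reduced grid is known. Each component outside the core is a tree attached by one line. Orient these trees away from the core, and define recursively

$$X_k=A_{kk}-\sum_{c\text{ child of }k}Z_c,\qquad Z_c=b_{kc}^2/X_c,$$

where $A$ is the matrix of the full grid. For $k\in K$, the function $X_k$ is a known diagonal entry of the reduced matrix. Induction from the leaves gives $X_c(0)=b_{kc}$.

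The polynomial part of $X_k$ gives $M_k$ and $D_k$, and its strictly proper part gives $\sum_cZ_c$. If we can separate the summands, then $b_{kc}=Z_c(0)$ and $X_c=b_{kc}^2/Z_c$, and the recursion continues. The following lemma separates them: group the poles into the minimal nonempty sets whose residues sum to zero.

LEMMA B.1. *Fix all parameters except the pairs $(M_c,D_c)$ at the children of $k$. For almost all these pairs, the $Z_c$ have simple poles and no pole in common. Moreover, a set of poles of $\sum_cZ_c$ has residue sum zero if and only if it is a union of pole sets of the $Z_c$.*

**Proof.** Consider one child and write $X=Ms^2+Ds+V(s)$, where $V$ is fixed, proper and positive at $0$. For $M\ne0$, the function $X$ has a fixed number $n\ge2$ of zeros. They are nonzero and solve

$$D=-(M\lambda^2+V(\lambda))/\lambda.$$

For each $M\ne0$, all but finitely many $D$ give simple zeros that avoid any prescribed finite set. This proves the first claim. It also shows that the set $\Omega\subset\mathbb C^2$ of pairs with $M\ne0$ and simple zeros is the complement of a proper algebraic set.

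Consider the covering of $\Omega$ whose fiber consists of the ordered pairs $(\lambda,\mu)$ of distinct zeros. The equations $X(\lambda)=X(\mu)=0$ are linear in $(M,D)$, with determinant $\lambda\mu(\lambda-\mu)\ne0$. So $(\lambda,\mu)$ identifies the covering space with the complement of a proper algebraic set in $\mathbb C^2$, which is connected. Hence continuation along loops in $\Omega$ permutes the zeros 2-transitively.

The residues $r_\lambda=1/X'(\lambda)$ are nonzero. They sum to zero because $1/X=O(s^{-2})$. Suppose that, for a set $I$ of local branches with $0<|I|<n$, the sum $\sum_{\lambda\in I}r_\lambda$ equals a constant $C$ on an open set. By continuation, every image of $I$ under the permutation group has the same sum. Average over the images that contain a given $\lambda$. By 2-transitivity, each other zero occurs with frequency $\epsilon=(|I|-1)/(n-1)<1$. Therefore

$$C=r_\lambda+\epsilon\sum_{\mu\ne\lambda}r_\mu=(1-\epsilon)r_\lambda.$$

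All residues are then equal and sum to zero, a contradiction.

Now take a set of poles that contains some but not all poles of one $Z_c$. Its residue sum is locally a nonconstant analytic function of the parameters, since the other children do not depend on $(M_c,D_c)$. It vanishes only on a null set of real parameters. There are finitely many such sets locally, and countably many neighborhoods cover the parameters with simple, disjoint poles. Conversely, each complete pole set has residue sum zero. ∎

Applying the lemma at every bus proves Theorem 5.1.

## C. UNIQUENESS AMONG CLASSICAL GRIDS

We prove Theorem 5.2, marking the alternative grid with tildes. There are $N$ distinct signatures, so the alternative has exactly $N$ buses and no spurs. Match the buses by signature. By Lemma 4.4, this also matches the meters.

In both grids $d_k=1$ and $\nu_k=2$. Writing $\operatorname{dist}$ for the number of hops, (9) gives

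$$\deg Q_{jk}=2(N-1-\operatorname{dist}(j,k)),\qquad \deg U_{o,o}=2N-2.\tag{13}$$

Since $U_k$ has coprime entries, $\tilde U_k=c_kU_k$ for a nonzero polynomial $c_k$. By (13), the $c_o$ at the meters are constants, and by symmetry they are equal. They are positive, as their values at $0$ show, so we may rescale the alternative to make them $1$. Then $\tilde T=T$.

Fix a bus $k$ and meters $o\ne o'$. By (7), the vector $u$ with entries $u_j=\tilde U_{j,o}U_{k,o'}-\tilde U_{j,o'}U_{k,o}$ is divisible by $\chi$. Also,

$$\tilde Au=\tilde\chi\,(U_{k,o'}e_o-U_{k,o}e_{o'}).$$

So $\chi$ divides $\tilde\chi U_{k,o}$ for every $o$, and hence divides $\tilde\chi$. Both have degree $2N$, so they are proportional. Applying (10) to both grids, with $T$ coprime to $\chi$, gives

$$\tilde Q_{jk}\equiv c_jc_kQ_{jk}\pmod\chi\qquad(j\ne k).\tag{14}$$

Fix a meter $o$. By (13), $\deg c_k=2l_k$, where $l_k=\operatorname{dist}(o,k)-\widetilde{\operatorname{dist}}(o,k)$. Suppose some $l_k$ is positive, and choose such a $k$ nearest to $o$ in the true grid. Then $1\le l_k<\operatorname{dist}(o,k)$. Take $j$ on a shortest path from $o$ to $k$ with $\operatorname{dist}(j,k)=l_k$. By the choice of $k$, the polynomial $c_j$ is constant.

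The right side of (14) now has degree $2N-2$, while the left side has degree at most $2N-4$. Two such polynomials cannot be congruent modulo a polynomial of degree $2N$. Hence all $c_k$ are constant. The alternative is therefore regular, and Theorem 4.1 applies. ∎

## D. ESTIMATION FROM ONE RECORD

We prove Theorem 5.3. For a candidate $\vartheta\in\Theta$, let $\mathcal S_\vartheta=\{U_k(\vartheta)\}\cup\{e_o\}$. Consider the cumulants (5) of order at least three with two properties:

- every filter has the form $z^ne_o$ or $z^n(u_oe_{o'}-u_{o'}e_o)$ with $u\in\mathcal S_\vartheta$;
- every $u\in\mathcal S_\vartheta$ is used in at least one filter of the second form.

Enumerate these choices independently of $\vartheta$, and call the cumulants $\psi_1(\vartheta),\psi_2(\vartheta),\dots$. Each is a finite linear combination of cumulants of $y$, with coefficients continuous in $\vartheta$. Thus

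$$J(\vartheta)=\sum_{i\ge1}2^{-i}\min\{1,|\psi_i(\vartheta)|\}$$

is continuous. It vanishes at the true reduced grid by Theorem 3.1.

Conversely, suppose $J(\vartheta)=0$. By multilinearity, the cumulants built from (6) in the proof of Theorem 3.1, with $\mathcal S=\{U_k(\vartheta)\}$, are linear combinations of the $\psi_i(\vartheta)$. That proof therefore shows that every true signature is parallel to some $U_k(\vartheta)$. Both grids have $N$ distinct signatures, so their signature sets agree. By Theorem 4.1, $\vartheta$ is the true reduced grid up to relabeling.

Define $\hat J$ by replacing the moments of $y$ with time averages, and let the estimator be a measurable minimizer of $\hat J$ on $\Theta$. Terms whose lags exceed the record length are set to zero. By the ergodic theorem, almost surely each term converges uniformly on $\Theta$. The summable weights then give $\hat J\to J$ uniformly. By compactness, every limit point of the minimizers is a zero of $J$. The graph is constant on each of the finitely many disjoint compact families, so it is eventually exact. ∎
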